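# CONSISTENCY AND INCONSISTENCY OF RESAMPLED τ-ESTIMATES OF SLOPES UNDER ASYMMETRIC ERRORS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Resampled τ-estimates of regression are known to be consistent under symmetric unimodal errors. We study their slopes when the model has an intercept and the errors are independent of the regressors, with a continuous, strictly unimodal density that may be skewed. We give a monotone ratio condition on the density under which the true slopes minimize the population τ-scale for every admissible pair of losses. Its strict form, which covers log-concave densities, yields consistency. For errors with all moments finite the condition is also necessary: if it fails and one regressor is bounded, some τ-estimate with smooth losses stays away from the true slopes. We also construct unimodal errors that cause this failure for τ-estimates based on the median scale and, when the regressors have finite variances, for bisquare τ-estimates with a sufficiently large second tuning constant.

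**Key Words**

Robustness; τ-estimates; resampling; asymmetric errors; Fisher-consistency; log-concavity.

## 1 Introduction

When the errors of a linear model are independent of the regressors, their skewness is expected to move the intercept and leave the slopes alone. This is so for least squares and for the usual M-estimates (see Carroll and Welsh (1988)). The τ-estimates of Yohai and Zamar (1988) lie between S-estimates and least squares, and at both extremes the true slopes minimize the population criterion, whatever the skewness. We will see that τ-estimates need not have this property.

Adrover and Bianco (1995) proved that τ-estimates computed by resampling are consistent for a wide class of losses, including the jump function. Like Yohai and Zamar (1988), they rely on a symmetric unimodal error density. More is known about estimates that minimize a single loss. Freedman and Diaconis (1982) found inconsistent location M-estimates at symmetric multimodal densities, and Mizera (1994) studied uniqueness in the asymmetric case. Fasano, Maronna, Sued and Yohai (2012) used a theorem of Ibragimov (1956) to show that S- and MM-estimates of the slopes are consistent at every unimodal density with a unique mode, provided that one minus the loss is log-concave, as it is for the bisquare. We know of no such result for τ-estimates.

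Our purpose is to determine how far the symmetry assumption in the consistency theorem of Adrover and Bianco (1995) can be relaxed. Among strictly unimodal densities with all moments finite, we find exactly those at which the true slopes minimize every τ-scale. We also show that the theorem of Fasano et al. (2012) does not extend to τ-estimates, even with two bisquare losses.

The observations are i.i.d. copies of $(\mathbf x,y)$, where

$$y=\boldsymbol\theta_o'\mathbf x+\epsilon,\qquad \mathbf x=(1,\mathbf z')'\in\Re^p,\quad p\ge2, \tag{1}$$

and $\epsilon$ is independent of $\mathbf z$ with density $f$. We write $\boldsymbol\theta=(a,\boldsymbol\beta')'$ and, by equivariance, take $\boldsymbol\theta_o=\mathbf 0$. We fix $b\in(0,1)$ and assume throughout, as Adrover and Bianco do, that

$$\sup_{\boldsymbol\lambda\ne\mathbf 0}P(\boldsymbol\lambda'\mathbf x=0)<1-b. \tag{2}$$

In particular, no coordinate of $\mathbf z$ is constant. We group their conditions on the losses as follows.

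**A1:** $\rho$ is even. On $[0,\infty)$ it is non-decreasing and left-continuous, with $\rho(0)=\rho(0+)=0$ and $\rho(c)=1=\sup\rho$ for some finite $c$.

**A2:** $\rho$ is Lipschitz, and its derivative $\psi$ satisfies $t\psi(t)\le2\rho(t)$ a.e.

A *loss* is a function satisfying (A1). A pair of losses $(\rho_1,\rho_2)$ is *admissible* if $\rho_2$ satisfies (A2). With $r(\boldsymbol\theta)=y-\mathbf x'\boldsymbol\theta$ and $E_n$ the sample mean, put

$$s_n(\boldsymbol\theta)=\inf\{s>0:E_n\rho_1(r(\boldsymbol\theta)/s)\le b\},\qquad \tau_n^2(\boldsymbol\theta)=s_n^2(\boldsymbol\theta)\,E_n\rho_2\big(r(\boldsymbol\theta)/s_n(\boldsymbol\theta)\big),$$

with $\tau_n=0$ if $s_n=0$. Draw $N=N(n)\to\infty$ subsamples of size $p$, independently and uniformly. Discard the singular ones and fit the others exactly. The resampled τ-estimate $\mathbf T_n=(\hat a_n,\hat{\boldsymbol\beta}_n')'$ minimizes $\tau_n$ over these fits. All our results also hold for exact minimizers of $\tau_n$.

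We call the slopes *consistent* if $\hat{\boldsymbol\beta}_n\to\mathbf 0$ in probability, and *spurious* if $P(\|\hat{\boldsymbol\beta}_n\|>d)\to1$ for some $d>0$.

For a random variable $V$ independent of $\epsilon$, write $R_\rho(V,s)=E\rho((\epsilon-V)/s)$ and $R_j=R_{\rho_j}$. Define $s(V)$ and $\tau(V)$ by

$$R_1(V,s(V))=b,\qquad \tau^2(V)=s^2(V)\,R_2(V,s(V)).$$

The population criterion is $\tau(\mathbf x'\boldsymbol\theta)$, and the constants $V=a$ correspond to the true slopes.

Section 2 contains the condition on $f$ and the consistency theorem. Section 3 contains its converse and the examples with standard losses. The more technical proofs are in the Appendix.

## 2 Consistency of the Slopes

The first lemma, proved in the Appendix, reduces the problem to the population criterion.

**Lemma 1** *Let $f$ be positive, bounded and continuous, and let $(\rho_1,\rho_2)$ be admissible.*

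*(a) $R_1(V,s)$ is continuous and strictly decreasing in $s$, and $s^2R_2(V,s)$ is non-decreasing in $s$. Hence*

$$\tau^2(V)=\min\{s^2R_2(V,s):R_1(V,s)\le b\}. \tag{3}$$

*Moreover $\tau(V)\ge\kappa_0\,s(V)$, where $\kappa_0>0$ depends only on $\rho_1$, $\rho_2$ and $b$.*

*(b) The set $\mathcal M$ of minimizers of $\boldsymbol\theta\mapsto\tau(\mathbf x'\boldsymbol\theta)$ is non-empty and compact, and $\mathrm{dist}(\mathbf T_n,\mathcal M)\to0$ in probability.*

Thus the slopes are consistent if every point of $\mathcal M$ has $\boldsymbol\beta=\mathbf 0$, and spurious if none has.

Our basic assumption on the errors is strict unimodality.

**F1.** $f$ is continuous, strictly increasing to the left of some point $m_0$ and strictly decreasing to its right.

Such a density is positive and bounded. For $u>0$ put

$$\Delta(a,u)=f(a+u)-f(a-u).$$

As a function of $a$, this is positive for $a\le m_0-u$, negative for $a\ge m_0+u$ and strictly decreasing in between. So it has a single zero $m(u)$, the center of the most probable interval of length $2u$. The condition of this paper compares two such lengths.

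**F2.** Whenever $m(u)<m(v)$, the ratio

$$Q_{u,v}(a)=\frac{f(a+v)-f(a-v)}{f(a-u)-f(a+u)}$$

is non-increasing on the interval $m(u)<a<m(v)$.

**F2′.** These ratios are strictly decreasing.

The ratio is positive, with limits $\infty$ and $0$ at the ends of the interval. Hence (F2) and (F2′) are equivalent for real-analytic $f$. For symmetric $f$ both hold vacuously, since $m(u)$ is constant.

Condition (F2) is the signed-ratio monotonicity of Quah and Strulovici (2012) for the family $\Delta(\cdot,u)$. The next lemma adapts their aggregation argument.

**Lemma 2** *Assume* (F1) *and* (F2). *For every loss $\rho$ and $s>0$, the minimizers of $a\mapsto R_\rho(a,s)$ form a non-empty compact interval. Under* (F2′) *this interval is a point.*

**Proof:** Since $\rho(\cdot/s)$ is a loss, we may take $s=1$. The measure $d\rho$ is a probability on $(0,c]$, and

$$g(a)=R_\rho(a,1)=\int P(|\epsilon-a|>u)\,d\rho(u),\qquad g'(a)=-\int\Delta(a,u)\,d\rho(u).$$

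As $g<1$ and $g(\pm\infty)=1$, the set of minimizers is non-empty and compact.

Suppose that $a_1<a_2$ and $g'(a_1)\ge0\ge g'(a_2)$. Split $(0,c]$ into $U_-=\{u:m(u)<a_1\}$, $U_+=\{u:m(u)>a_2\}$ and the remainder $U_0$. Let $n_i$, $p_i$ and $z_i$ be the integrals of $|\Delta(a_i,u)|\,d\rho(u)$ over $U_-$, $U_+$ and $U_0$. Our supposition reads

$$n_1\ge p_1+z_1,\qquad p_2\ge n_2+z_2. \tag{4}$$

If one of $U_-$, $U_+$ were null, (4) would make the other null and give $z_1=z_2=0$. Then $U_0$ would be null too, because $\Delta(a_1,u)$ and $\Delta(a_2,u)$ never vanish together. This is impossible, so both $U_-$ and $U_+$ have positive measure.

Now (4) gives $n_1p_2\ge p_1n_2$, strictly if $g'(a_1)>0$. On the other hand, (F2) gives

$$|\Delta(a_1,u)|\,\Delta(a_2,v)\le\Delta(a_1,v)\,|\Delta(a_2,u)|,\qquad u\in U_-,\ v\in U_+ .$$

Integrating, $n_1p_2\le p_1n_2$, strictly under (F2′).

Therefore under (F2) we cannot have $g'(a_1)>0>g'(a_2)$, and the minimizers form an interval. Under (F2′), $g$ has only one critical point. □

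**Theorem 1** *Assume* (F1) *and let $(\rho_1,\rho_2)$ be admissible.*

*(a) Under* (F2), $\min_{\boldsymbol\theta}\tau(\mathbf x'\boldsymbol\theta)=\min_a\tau(a)$.

*(b) Under* (F2′), *the slopes are consistent.*

**Proof:** Fix $V=\mathbf x'\boldsymbol\theta$ and put $s=s(V)$ and $\gamma=R_2(V,s)<1$. For $w\in[0,1]$, let $M_w$ be the set of minimizers of

$$L_w(a)=wR_1(a,s)+(1-w)R_2(a,s).$$

By Lemma 2, applied to $w\rho_1+(1-w)\rho_2$, it is an interval. We have $EL_w(V)=wb+(1-w)\gamma$. Define

$$d=\min_{0\le w\le1}\big\{EL_w(V)-\min_aL_w(a)\big\}\ge0,$$

the minimum being attained by continuity. Consider the compact sets

$$I_1=\{a:R_1(a,s)\le b-d\},\qquad I_2=\{a:R_2(a,s)\le\gamma-d\}.$$

By the definition of $d$, $M_w\subset I_1\cup I_2$ for all $w$. Also $M_1\subset I_1$ and $M_0\subset I_2$.

The sets $\{w:M_w\cap I_j\ne\emptyset\}$, $j=1,2$, are closed and non-empty, and they cover $[0,1]$. So some $M_w$ meets both $I_1$ and $I_2$. Since $M_w$ is connected, there is a point $a\in I_1\cap I_2$. By (3),

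$$\tau^2(a)\le s^2(\gamma-d)=\tau^2(V)-s^2d.$$

This proves (a).

If $\boldsymbol\beta\ne\mathbf 0$, then $V$ is not constant by (2). Under (F2′) each $M_w$ is a point, so $d>0$ and $\boldsymbol\theta\notin\mathcal M$. Part (b) follows from Lemma 1. □

The next lemma, proved in the Appendix, decides the condition in two cases.

**Lemma 3** *Assume* (F1).

*(a) If $\log f$ is concave, then* (F2′) *holds.*

*(b) Suppose that, as $t\to\infty$, $f(t+a)/f(t)\to1$ for every $a$ and $f(-t)/f(t)\to\kappa<1$. Then* (F2) *fails.*

**Corollary 1** *If $f$ is positive and log-concave with a unique mode, the slopes are consistent for every admissible pair.*

**Remark 1** *No moments of the regressors are needed, and $\rho_1$ may be discontinuous.*

## 3 Inconsistency

If $\rho_1=\rho_2$, then $\tau^2=bs^2$. Since $R_1(V,s)\ge\min_aR_1(a,s)$, the conclusion of Theorem 1 (a) then holds without (F2). For general pairs it does not. To prove this we use a tail condition on $\bar F(t)=P(|\epsilon|>t)$.

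**F3.** $\sup_{t>0}\bar F(t)/\bar F(2t)=\infty$.

This holds when all moments of $\epsilon$ are finite, since a bounded ratio forces a polynomial lower bound on $\bar F$. By iteration, (F3) implies

$$\limsup_{t\to\infty}\bar F(t)/\bar F((1+\eta)t)=\infty\quad\text{for every }\eta>0. \tag{5}$$

When (F2) fails, some random shift achieves a pair of risks that no constant shift can match. This is the content of the next lemma, proved in the Appendix.

**Lemma 4** *Assume that* (F1) *holds and* (F2) *fails. Let $Z$ be bounded, non-constant and independent of $\epsilon$. There exist $V=a_0+\beta Z$, $C^\infty$ losses $\phi$ and $\chi$ vanishing near $0$, a point $a_1$, and numbers $\alpha,\gamma,d,\eta_0\in(0,1)$ such that, for $|s-1|\le\eta_0$,*

$$R_\phi(V,s)\le\alpha-d,\qquad R_\chi(V,s)\le\gamma-d, \tag{6}$$

$$R_\phi(a,s)\ge\alpha+d\ \text{ if }a\ge a_1,\qquad R_\chi(a,s)\ge\gamma+d\ \text{ if }a\le a_1. \tag{7}$$

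These inequalities hold only near $s=1$, while the scale of a τ-estimate is free. We will keep the scale from falling much below 1 by placing a step of $\rho_1$ far in the tail.

**Theorem 2** *Assume that* (F1) *and* (F3) *hold, that* (F2) *fails, and that some coordinate of $\mathbf z$ is bounded. Then there is an admissible pair of $C^\infty$ losses for which $\min_{\boldsymbol\theta}\tau(\mathbf x'\boldsymbol\theta)<\min_a\tau(a)$. For this pair the slopes are spurious.*

**Proof:** Apply Lemma 4 to the bounded coordinate, so that $V=\mathbf x'\boldsymbol\theta$ for some $\boldsymbol\theta$. By (7), $\alpha+d<1$. Hence there is $K$ such that $|V|\le K$ and

$$R_\phi(a,s)\ge\alpha+d\quad\text{if }|a|>K,\ s\le2. \tag{8}$$

*Choice of the constants.* Take $\delta\in(0,1)$ so small that

$$\delta\sup_t t\chi'(t)\le2(1-\delta),\qquad(1+\eta_0)^2(1-\delta)>1.$$

Next take $\eta\in(0,\eta_0)$ so small that

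$$\Gamma:=(1+\eta)^2\big(1-\delta+\delta(\gamma-d)\big)<\min\Big\{1,\ (1-\eta)^2\big(1-\delta+\delta(\gamma+d)\big)\Big\}. \tag{9}$$

For $L>0$ put $\kappa=\bar F((1+\eta/2)L)/d$ and $w=1-b-\kappa(1-\alpha)$. As $L\to\infty$, $\kappa\to0$ and $w\to1-b$. By (5) we can fix a large $L$ such that $\kappa<b$ and

$$w\bar F(L)>2\kappa,\qquad(1+\eta)L-K\ge(1+\eta/2)L,\qquad(1-\eta)(L+1)+K\le L. \tag{10}$$

*The losses.* Let $\zeta$ be a $C^\infty$ loss equal to $0$ on $[0,L]$ and to $1$ on $[L+1,\infty)$. Let $\omega(t)=\Theta(t^2/h^2)$, where $\Theta$ is $C^\infty$, concave and non-decreasing, with $\Theta(0)=0$ and $\Theta=1$ on $[1,\infty)$. By concavity $\omega$ satisfies (A2). For $s\le2$ and all $a$,

$$1-R_\omega(a,s)\le e:=4h\sup f.$$

Take $h$ so small that $\chi=0$ on $[0,h]$ and $e<\kappa d$. Define

$$\rho_1=(b-\kappa\alpha)\,\omega+\kappa\phi+w\zeta,\qquad\rho_2=(1-\delta)\,\omega+\delta\chi.$$

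Both are convex combinations of losses. Where $\chi'=0$, $\rho_2$ inherits the inequality in (A2) from $\omega$. Elsewhere $\omega=1$, and the inequality follows from the choice of $\delta$. So the pair is admissible. Note that

$$R_1-b=\kappa(R_\phi-\alpha)+wR_\zeta-(b-\kappa\alpha)(1-R_\omega). \tag{11}$$

*The random shift.* By (10), $R_\zeta(V,1+\eta)\le\bar F((1+\eta)L-K)\le\kappa d$. Then (6) and (11) give $R_1(V,1+\eta)\le b$. By (3) and (6), $\tau^2(V)\le\Gamma$.

*The constant shifts.* If $|a|\le K$, then $R_\zeta(a,1-\eta)\ge\bar F(L)$ by (10), so

$$R_1(a,1-\eta)-b\ge-\kappa+2\kappa-e>0.$$

If $|a|>K$, then (8) gives $R_1(a,1-\eta)-b\ge\kappa d-e>0$. Hence $s(a)>1-\eta$ for every $a$.

For $a\le a_1$, Lemma 1 (a) and (7) now give

$$\tau^2(a)\ge(1-\eta)^2\big(1-\delta+\delta(\gamma+d)-e\big).$$

For $a\ge a_1$, (7) and (11) give $R_1(a,1+\eta_0)-b\ge\kappa d-e>0$. Thus $s(a)>1+\eta_0$ and

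$$\tau^2(a)\ge(1+\eta_0)^2(1-\delta-e).$$

By (9) and the choice of $\delta$, both lower bounds exceed $\Gamma$ once $h$ is small enough. Lemma 1 (b) completes the proof. □

**Corollary 2** *Fix $b\in(0,1)$ and $p\ge2$. Consider the property that the slopes are consistent for all admissible pairs and all designs satisfying (2).*

*(a) A real-analytic density satisfying* (F1) *and* (F3) *has this property if and only if it satisfies* (F2).

*(b) Let $\nu,\sigma_+,\sigma_->0$, and let $f(t)$ equal $C\exp(-|t/\sigma_+|^\nu)$ for $t\ge0$ and $C\exp(-|t/\sigma_-|^\nu)$ for $t<0$. Then $f$ has this property if and only if $\nu\ge1$ or $\sigma_+=\sigma_-$.*

**Proof:** Part (a) combines Theorems 1 and 2. In (b), the density is log-concave if $\nu\ge1$ and symmetric if $\sigma_+=\sigma_-$. Otherwise, after a reflection if necessary, Lemma 3 (b) applies with $\kappa=0$, and all moments are finite. □

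**Remark 2** *The pair in Theorem 2 satisfies assumption (I) of Adrover and Bianco (1995). For $b=1/2$ it also satisfies the conditions on the losses in their breakdown theorem. We do not know whether* (F3), *which excludes regularly varying tails, can be removed.*

In Theorem 2 the density is given and the losses are constructed. In the next two theorems the losses are given.

The first concerns case (III) of Adrover and Bianco (1995), where $\rho_1$ is the jump function $\rho_J(t)=I(|t|>1)$. For $b=1/2$ the scale $s_n$ is then a median of the absolute residuals. The proof is in the Appendix.

**Theorem 3** *Let $(\rho_J,\rho_2)$ be any admissible pair with $\rho_2(1)<1$, and suppose that some coordinate of $\mathbf z$ has a finite mean. Then there is a $C^\infty$ density satisfying* (F1) *at which the slopes are spurious.*

The second concerns the usual way of gaining efficiency, which is to widen $\rho_2$. It requires a condition on the design.

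**D.** $E\|\mathbf z\|^2<\infty$, and there are $\boldsymbol\beta_1$ and $0<t_1<t_2$ such that

$$E\rho_1\big(t_2(1+\boldsymbol\beta_1'(\mathbf z-E\mathbf z))\big)<b<\rho_1(t_1).$$

For any $\rho_1$ and $b$, (D) holds when $z$ is lognormal with mean 1 and large enough variance: take $\beta_1=1$, $t_1=c$ and $t_2=2c$.

**Theorem 4** *Let $\rho_1$ be a loss and assume* (D). *Let $\rho$ satisfy* (A1) *and* (A2), *with $\ell=\lim_{t\to0}\rho(t)/t^2<\infty$. Given $K,\delta>0$, there is $k_0$ with the following property. For each $k\ge k_0$ there is a $C^\infty$ density satisfying* (F1), *within total variation distance $\delta$ of $N(0,1)$, at which the τ-estimate with $\rho_2=\rho(\cdot/k)$ satisfies*

$$P(\|\hat{\boldsymbol\beta}_n\|>K)\to1.$$

**Proof:** Centering $\mathbf z$ changes only the intercept, so assume $E\mathbf z=\mathbf 0$. Put $\Theta_K=\{\boldsymbol\theta:\|\boldsymbol\beta\|\le K\}$. By (A2), $\rho(t)/t^2$ is non-increasing for $t>0$. Hence $\ell>0$ and

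$$\min(t^2/c^2,1)\le\rho(t)\le\ell t^2. \tag{12}$$

*Step 1.* Let $s_0(\boldsymbol\theta)$ denote $s(\mathbf x'\boldsymbol\theta)$ under $N(0,1)$ errors, and take $t_1<t_3<t_4<t_2$. As $|a|\to\infty$, $|r(\boldsymbol\theta)/a|\to1$ in probability, uniformly on $\Theta_K$. Since $\rho_1(t_1)>b$, we get $s_0(\boldsymbol\theta)>|a|/t_3$ for large $|a|$. Hence, for some $C$,

$$s_0^2(\boldsymbol\theta)\ge a^2/t_3^2-C\quad\text{on }\Theta_K.$$

Along the ray $\boldsymbol\theta=a(1,\boldsymbol\beta_1')'$, Fatou's lemma and (D) give $\limsup_{a\to\infty}E\rho_1(t_4r(\boldsymbol\theta)/a)<b$. So on this ray $s_0(\boldsymbol\theta)\le a/t_4$ for large $a$.

Take $\mu$ large and $\boldsymbol\theta_1=\mu t_4^2(1,\boldsymbol\beta_1')'$. The function $s_0^2(\boldsymbol\theta)-2\mu a$ is at most $-\mu^2t_4^2$ at $\boldsymbol\theta_1$, and at least $-\mu^2t_3^2-C$ on $\Theta_K$. Fix $\mu$ so that these bounds differ by more than 2, and fix $\gamma>E(\mathbf x'\boldsymbol\theta_1)^2$. Then

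$$J_0(\boldsymbol\theta)=E(\mathbf x'\boldsymbol\theta)^2-2\gamma\mu a+\gamma s_0^2(\boldsymbol\theta)$$

satisfies $J_0(\boldsymbol\theta_1)<\inf_{\Theta_K}J_0$.

*Step 2.* The Gumbel density $\exp(-t-e^{-t})$ has mode 0, positive mean and finite variance. Rescale it to have mean $\gamma\mu/\eta$ and mix it, with weight $\eta$, into $N(0,1)$. The resulting law $F_\eta$ has mean $\gamma\mu$. Writing $s_\eta$ for its scale function, put

$$J_\eta(\boldsymbol\theta)=E_\eta r^2(\boldsymbol\theta)-E_\eta\epsilon^2+\gamma s_\eta^2(\boldsymbol\theta)=E(\mathbf x'\boldsymbol\theta)^2-2\gamma\mu a+\gamma s_\eta^2(\boldsymbol\theta).$$

The mixing changes $R_1$ by at most $\eta$, so $s_\eta\to s_0$ uniformly on compact sets as $\eta\to0$. Also $J_\eta\ge a^2-2\gamma\mu a$. We can therefore fix $\eta<\delta/2$ such that

$$J_\eta(\boldsymbol\theta_1)<\inf_{\Theta_K}J_\eta. \tag{13}$$

*Step 3.* Put $\pi_k=\gamma\ell/k^2$ and take as error law $(1-\pi_k)F_\eta+\pi_kN(0,k^4)$. Its three components satisfy (F1) with mode 0, so the mixture does too. For large $k$ it is within $\delta$ of $N(0,1)$.

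Let $s_{(k)}$ and $\tau_{(k)}$ be its scale functions, and let $E^*$ denote expectation under $N(0,k^4)$ errors. With $s=s_{(k)}(\boldsymbol\theta)$,

$$\frac{k^2}{\ell}\tau_{(k)}^2(\boldsymbol\theta)=(1-\pi_k)\,E_\eta\Big[\frac{k^2s^2}{\ell}\rho\Big(\frac{r(\boldsymbol\theta)}{ks}\Big)\Big]+\gamma s^2\,E^*\rho\Big(\frac{r(\boldsymbol\theta)}{ks}\Big). \tag{14}$$

Suppose that $\boldsymbol\theta_k\to\boldsymbol\theta$ as $k\to\infty$. Then $s_{(k)}(\boldsymbol\theta_k)\to s_\eta(\boldsymbol\theta)$. The first expectation in (14) tends to $E_\eta r^2(\boldsymbol\theta)$ by (12) and dominated convergence, and the second tends to 1. So (14) tends to $J_\eta(\boldsymbol\theta)+E_\eta\epsilon^2$.

Suppose instead that $\boldsymbol\theta_k\in\Theta_K$ and $|a_k|\to\infty$. The error densities are uniformly bounded, so $s_{(k)}(\boldsymbol\theta_k)$ is bounded away from 0. The lower bound in (12) then shows that (14) tends to infinity.

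By (13), $\tau_{(k)}(\boldsymbol\theta_1)<\inf_{\Theta_K}\tau_{(k)}$ for all large $k$. Thus $\mathcal M$ is disjoint from the closed set $\Theta_K$, and Lemma 1 (b) applies. □

**Corollary 3** *Let $b=1/2$ and let $\rho_1=\rho$ be the bisquare loss, equal to $1-(1-t^2)^3$ for $|t|\le1$. Then the conclusion of Theorem 4 holds for every design satisfying (2) with $E\|\mathbf z\|^2<\infty$.*

**Proof:** Let $t_0>0$ solve $\rho(t_0)=1/2$. Since $(4/5)^3>1/2$, we have $t_0^2>1/5$, and so $\rho''(t_0)=6(1-t_0^2)(1-5t_0^2)<0$. As $\rho''$ is bounded and continuous, Taylor's formula gives

$$E\rho\big(t_0(1+\boldsymbol\beta_1'(\mathbf z-E\mathbf z))\big)<1/2$$

for small $\boldsymbol\beta_1\ne\mathbf 0$. Hence (D) holds with $t_0<t_1<t_2$ close to $t_0$. □

**Remark 3** *At the densities of Corollary 3, least squares gives consistent slopes, and so do the bisquare S- and MM-estimates by Fasano et al. (2012). We have not estimated $k_0$. In particular, the corollary does not decide whether the customary bisquare tuning, with 95% efficiency, can fail at a unimodal density.*

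## 4 Appendix

**Proof of Lemma 1:** (a) We have $R_1(V,s)=\int P(|\epsilon-V|>us)\,d\rho_1(u)$, and $\epsilon-V$ has a positive density. So $R_1$ decreases continuously and strictly from 1 to 0. By (A2), $s^2\rho_2(t/s)$ is non-decreasing in $s$, as in Yohai and Zamar (1988). This gives (3), and also $\rho_2(t)>0$ for $t\neq0$.

Take $t_0>0$ with $\rho_1(t_0)\le b/2$. If a variable $r$ has M-scale $s>0$, then $E\rho_1(2r/s)>b$, so $P(|r|>t_0s/2)\ge b/2$. Hence

$$\tau^2\ge s^2\,(b/2)\,\rho_2(t_0/2).$$

This bound also holds for empirical distributions.

(b) The functions $R_j(\mathbf x'\boldsymbol\theta,s)$ are jointly continuous, so $s(\mathbf x'\boldsymbol\theta)$ and $\tau(\mathbf x'\boldsymbol\theta)$ are continuous. The sets $\{|r(\boldsymbol\theta)|>t\}$ form a Vapnik–Chervonenkis class. Integrating the Glivenko–Cantelli theorem against $d\rho_j$ gives

$$\sup_{\boldsymbol\theta,s}\big|E_n\rho_j(r(\boldsymbol\theta)/s)-R_j(\mathbf x'\boldsymbol\theta,s)\big|\to0\quad\text{a.s.},$$

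which is Lemma 1 (b) of Adrover and Bianco (1995). Therefore $s_n$ and $\tau_n$ converge a.s. to their population versions, uniformly on compact sets.

If $\|\boldsymbol\theta_i\|\to\infty$ and $\boldsymbol\theta_i/\|\boldsymbol\theta_i\|\to\boldsymbol\lambda$, then $|r(\boldsymbol\theta_i)|\to\infty$ on $\{\boldsymbol\lambda'\mathbf x\ne0\}$. By (2) and Fatou's lemma,

$$\liminf_{\|\boldsymbol\theta\|\to\infty}R_1(\mathbf x'\boldsymbol\theta,S)>b\quad\text{for every }S>0.$$

So outside some ball $\tau\ge\kappa_0S$, and a.s. $\tau_n\ge\kappa_0S$ there for large $n$. It follows that $\mathcal M$ is non-empty and compact. It also follows that, for each open set $U\supset\mathcal M$,

$$\liminf_n\inf_{\boldsymbol\theta\notin U}\tau_n(\boldsymbol\theta)>\min_{\boldsymbol\theta}\tau(\mathbf x'\boldsymbol\theta)\quad\text{a.s.}$$

This proves the claim for exact minimizers. For the resampled estimate, it remains to show that any fixed ball contains a fit with probability tending to 1.

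By (2), $p$ independent copies of $\mathbf x$ are linearly independent with positive probability. Given such copies, the exact fit has a positive density. So one subsample yields a fit in the ball with some probability $q>0$. For fixed $M$, the first $M$ subsamples are disjoint with probability tending to 1, and disjoint subsamples are independent. The probability of missing the ball thus has upper limit at most $(1-q)^M$, for every $M$. □

**Proof of Lemma 3:** (a) Let $m(u)<a_1<a_2<m(v)$. By log-concavity, $q(t)=f(a_2+t)/f(a_1+t)$ is non-increasing. For every $w>0$,

$$\Delta(a_2,w)-q(0)\Delta(a_1,w)=(q(w)-q(0))f(a_1+w)+(q(0)-q(-w))f(a_1-w)\le0.$$

Taking $w=v$ and $w=u$ gives $Q_{u,v}(a_2)\le Q_{u,v}(a_1)$.

Equality would force $q(-w)=q(w)$ for $w=\max(u,v)$. Now $\log q(t)=\int_{a_1}^{a_2}(\log f)'(y+t)\,dy$, and $(\log f)'$ is non-increasing. So $\log f$ would be affine on $[a_1-w,a_2+w]$. Then $\Delta(a_1,u)$ and $\Delta(a_1,v)$ would have the same sign, a contradiction.

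(b) For each $a$, the hypotheses give $\Delta(a,v)/f(v)\to1-\kappa>0$ as $v\to\infty$. In particular $m(v)\to\infty$.

Fix $u$. Since $\Delta(a,u)\to0$ as $a\to\infty$, there are $m(u)<a_1<a_2$ with $|\Delta(a_2,u)|<|\Delta(a_1,u)|$. As $v\to\infty$,

$$Q_{u,v}(a_2)/Q_{u,v}(a_1)\to|\Delta(a_1,u)|/|\Delta(a_2,u)|>1.\qquad□$$

**Proof of Lemma 4:** Take $u,v$ violating (F2), and put $A(a)=P(|\epsilon-a|>u)$ and $B(a)=P(|\epsilon-a|>v)$. The function $A$ is strictly increasing on $[m(u),\infty)$, and $B$ is strictly decreasing on $(-\infty,m(v)]$. On $I=(m(u),m(v))$ we can write $B=\Psi\circ A$, with $\Psi'(A(a))=-Q_{u,v}(a)$. Thus $\Psi$ is not convex.

So there are an interval $[y_1,y_2]\subset A(I)$ and an affine function $l$ such that $\Psi-l$ vanishes at $y_1$ and $y_2$ and is positive somewhere between. Let $y^*=A(a^*)$, with $a^*\in I$, be the largest maximizer of $\Psi-l$ on $[y_1,y_2]$. It is an interior point.

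For small $\beta>0$, the intermediate value theorem gives $a_0$ with $|a_0-a^*|\le\beta\sup|Z|$ such that $V=a_0+\beta Z$ satisfies $EA(V)=y^*$. For small $\beta$ we also have $V\in I$ and $A(V)\in[y_1,y_2]$.

As $A(V)$ is not constant, $P(A(V)>y^*)>0$. Hence $E(\Psi-l)(A(V))<(\Psi-l)(y^*)$, that is, $EB(V)<B(a^*)$. Taking $a_1\in I$ slightly larger than $a^*$, we get

$$EA(V)<A(a_1),\qquad EB(V)<B(a_1).$$

Let $\alpha$ and $\gamma$ be the midpoints of these two gaps, and let $4d$ be the length of the shorter gap. Note that $A(a)\ge A(a_1)$ for $a\ge a_1$, and $B(a)\ge B(a_1)$ for $a\le a_1$.

Let $\phi$ and $\chi$ be $C^\infty$ losses that rise from 0 to 1 on $[u,u+\eta_0]$ and $[v,v+\eta_0]$, respectively. Since $f$ is bounded, for small $\eta_0$ we have

$$|R_\phi(a,s)-A(a)|\le d,\qquad|R_\chi(a,s)-B(a)|\le d$$

for all $a$ and all $|s-1|\le\eta_0$. This yields (6) and (7). □

**Proof of Theorem 3:** We first work with a step function $q\ge0$ of mass $1-w<1$, whose missing mass $w$ lies at infinity. Put

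$$W(a,s)=\int_{a-s}^{a+s}q(y)\,dy,\qquad B(a,s)=s^2\Big[w+\int\rho_2\Big(\frac{y-a}{s}\Big)q(y)\,dy\Big].$$

These play the roles of $1-R_1$ and $s^2R_2$. Let $h=(1-b)/2$, and call $(a,s)$ *feasible* if $W(a,s)\ge2h$.

With $t=(y-a)/s$, the partial derivatives of $B$ are

$$B_a=-s\int\psi_2(t)q(y)\,dy,\qquad B_s=2sw+s\int\big(2\rho_2(t)-t\psi_2(t)\big)q(y)\,dy\ge2sw. \tag{15}$$

They are continuous in $(a,s)$, by the continuity of translations and dilations in $L^1$. They also depend continuously on $q\in L^1$, uniformly on compact sets of $(a,s)$.

*Construction.* Let $c>1$ be the constant of (A1) for $\rho_2$, and let $\Lambda$ be the Lipschitz constant of $\rho_2$. Start from

$$q_0=hI_{[-1,1]}+h_0I_{(1,c]}.$$

Denote by $e$ the mass of the step function outside $[-1,1]$, so that $w=b-e$. For $q_0$ we have $-B_a(0,1)=h_0(1-\rho_2(1))>0$. Fix $h_0\in(0,h/4)$ so small that

$$e<\min\{h,\ b/2,\ b/(4\Lambda)\} \tag{16}$$

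and that $\xi=-B_a(0,1)/B_s(0,1)$ lies in $(0,1/4)$.

Put $h_+=(1-2\xi)h$, and choose $h_-$ with $1+2\xi<h_-/h<(1+\xi)/(1-\xi)$. Then $h_->h>h_+>h_0$ and

$$h_-+h_+>2h,\qquad\lambda_-:=\frac{h_--h}{h_-+h}<\xi<\lambda_+:=\frac{h-h_+}{h+h_+}. \tag{17}$$

Let $q$ equal $h_-$ on $[-1-\eta,-1)$, $h_+$ on $(1,1+\eta]$, and $q_0$ elsewhere. For small $\eta$ it is unimodal and still satisfies (16). By continuity there is $a_0\in(0,1)$ such that, for all small $\eta$,

$$\lambda_-<-B_a/B_s<\lambda_+\quad\text{if }|a|\le a_0,\ |s-1|\le a_0. \tag{18}$$

*The constant shifts.* We claim that, for small $\eta$,

$$B(a,s)\ge B(0,1)\quad\text{for every feasible }(a,s). \tag{19}$$

Let $0\le a\le a_0$. If $s<1+\lambda_+a$, then

$$W(a,s)<2h-h(1-\lambda_+)a+h_+(1+\lambda_+)a=2h.$$

So feasibility implies $s\ge1+\lambda_+a$, and (15) and (18) give $B(a,s)\ge B(a,1+\lambda_+a)\ge B(0,1)$.

Let $-a_0\le a<0$. If $s<1+\lambda_-a$, then

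$$W(a,s)<2h-h(1+\lambda_-)|a|+h_-(1-\lambda_-)|a|=2h.$$

So feasibility implies $B(a,s)\ge B(a,1+\lambda_-a)\ge B(0,1)$ in the same way.

Let $|a|>a_0$ and $s_a=1+|a|/2$. For $q_0$, the mass $W(a,s_a)$ is at most $2h-h|a|/8$ when $|a|\le4$, and less than $h$ when $|a|>4$. Hence, for small $\eta$, feasibility for $q$ implies $s\ge s_a$. The integral $\int_{-1}^1\rho_2((y-a)/s)\,dy$ is smallest at $a=0$. Using this, the Lipschitz bound on the remaining mass, and (15), we get

$$B(a,s_a)\ge B(0,s_a)-s_ae\Lambda|a|\ge B(0,1)+w(s_a^2-1)-s_ae\Lambda|a|.$$

Since $s_a^2-1\ge s_a|a|/2$, and $w/2>b/4>e\Lambda$ by (16), the claim follows. Fix such an $\eta$.

*The random shift.* Let $Z$ be the integrable coordinate of $\mathbf z$, centered, and let $V=\beta Z$ with $\beta\downarrow0$. Write $a^+$ and $a^-$ for positive and negative parts. For $|a|\le\eta$,

$$W(a,1)=2h+(h_--h)a^--(h-h_+)a^+.$$

The function $W$ is Lipschitz and $EZ^+=EZ^->0$. By dominated convergence,

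$$EW(V,1)=2h+\beta(h_-+h_+-2h)EZ^++o(\beta).$$

By (17), there is $\sigma>0$ such that $s^*=1-\sigma\beta$ satisfies $EW(V,s^*)>2h$ for small $\beta$. Since $EZ=0$, dominated convergence also gives

$$EB(V,s^*)=B(0,1)-\sigma\beta B_s(0,1)+o(\beta).$$

We can therefore fix $\beta$ with

$$EW(V,s^*)>2h,\qquad EB(V,s^*)<B(0,1). \tag{20}$$

*Smoothing.* By Ibragimov (1956), the convolution of a unimodal law with a log-concave density is unimodal. So the convolution of $q$ with $N(0,j^{-2})$ is unimodal, and strictly so because it is analytic. Let $m_j$ be its mode. Adding $w$ times the $N(m_j,j^2)$ density gives a $C^\infty$ probability density $f_j$ satisfying (F1).

Under $f_j$, the functions $1-R_1$ and $s^2R_2$ converge to $W$ and $B$ as $j\to\infty$, uniformly in $a$ and in bounded $s$. By (3) and (20), $\limsup_j\tau^2(V)<B(0,1)$.

Suppose that for infinitely many $j$ some constant $a_j$ satisfies $\tau(a_j)\le\tau(V)$ under $f_j$. By Lemma 1 (a), the scales $s_j=s(a_j)$ are bounded. Then $W(a_j,s_j)\to2h$, so $a_j$ is bounded and $s_j$ is bounded away from 0. A limit point of $(a_j,s_j)$ is feasible and has $B<B(0,1)$, contradicting (19).

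Hence, for large $j$, no point of $\mathcal M$ has $\boldsymbol\beta=\mathbf 0$, and the slopes are spurious at $f_j$. □
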